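# Redundancy Exponents of Window-Decodable Codes for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study lossless binary source codes whose decoder is a time-invariant sliding window: every $w$ consecutive code bits determine a possibly empty string of source letters. Such a code can be decoded in parallel and recovers within $w$ bits from a substitution, insertion or deletion. The uniquely decodable one-to-one code (UDOOC) of Liu, Lu and Chen is of this kind and has per-letter redundancy $O((\log w)/w)$. For every known memoryless source on a finite alphabet, we determine the least possible redundancy $\rho(w)$, up to a polylogarithmic change in $w$ and an additive error smaller than any fixed power of $1/w$. The answer is an explicit Diophantine function of the letter probabilities. It follows that $\rho(w)\le w^{-3+o(1)}$ for every such source, that the exponent $3$ is exact for uniform sources on three or more letters, and that $\rho(w)=w^{-(M+2)+o(1)}$ for almost every source on $M$ letters. The redundancy decays faster than every power exactly when the self-informations of the letters are integers with greatest common divisor one. The upper bound combines UDOOC framing with a trellis search, and uses a nonexplicit decoding table of size exponential in $w$. The lower bound places no restriction on the encoder.

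## I. INTRODUCTION

The decoder of a Huffman code or an arithmetic code must in general remember what it has already read. Decoding is therefore sequential, and one wrong bit can corrupt an arbitrarily long stretch of output. Liu, Lu and Chen [1] proposed the UDOOC to remove both drawbacks. It assigns distinct codewords to blocks of $t$ source letters and separates them by a unique word (UW) of length $L$ that occurs nowhere else in the bit-stream. They showed that its rate approaches the entropy of a memoryless source as $t$ and $L$ grow.

Both advantages come from one property: each piece of output is a fixed function of a bounded stretch of code bits. We ask how much rate this property must cost, whatever code is used to obtain it.

Let $X_1,X_2,\ldots$ be i.i.d. on $\mathcal U=\{1,\ldots,M\}$, where $M\ge2$, with known probabilities $p_a>0$. Put $\alpha_a=\log_2(1/p_a)$ and $H=\sum_ap_a\alpha_a$. For a vector $q\in\mathbb R^M$ and a source word $x=x_1\cdots x_t$, write $q(x)=\sum_iq_{x_i}$. Thus $\alpha(x)$ is the self-information of $x$. Subwords are always contiguous.

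**Definition 1.** A *decoder with window $w$* is a map $\psi:\{0,1\}^w\to\mathcal U^*$. It acts on binary strings of length $n\ge w$ by
$$\psi(b_1^n)=\psi(b_1^w)\,\psi(b_2^{w+1})\cdots\psi(b_{n-w+1}^n).$$
Let $\ell_\psi(x)$ be the length of a shortest string that decodes to $x$, or $\infty$ if there is none. The rate of $\psi$ and the optimal redundancy are
$$R(\psi)=\limsup_{t\to\infty}\frac{\mathbb E\,\ell_\psi(X_1^t)}t,\qquad \rho(w)=\inf_\psi R(\psi)-H.$$

The encoder is unrestricted, and the decoder does not know its position in the bit-stream.

**Example 1.** A UDOOC with $L\ge3$ can be decoded with a window of length $O(t+L)$. The two ends of the stream are handled by adding codewords for single letters and for the empty word. The third upper bound of [1] gives a rate of at most $(L+2)/t+H/\log_2(2-2^{2-L})$. Taking $L=\lceil\log_2t\rceil$ yields $\rho(w)=O((\log w)/w)$.

**Example 2.** The uniform source on four letters has a code of zero redundancy, with two bits per letter. Its decoder must know the parity of its position, which a sliding window does not. Spending about one bit per window to mark the parity suggests a redundancy of order $1/w$. We will see that the optimum is $w^{-3+o(1)}$.

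The general answer depends on how well $\alpha$ is approximated by multiples of integer vectors. For $q\in\mathbb R^M$ define
$$\nu[q]=\frac1H\sum_ap_aq_a,\qquad \theta[q]=q-\nu[q]\,\alpha,\qquad \beta[q]=\sum_ap_a\,\theta[q]_a^2 .$$
Then $\theta[q]$ has mean zero and variance $\beta[q]$ under $p$. Let $\langle\cdot\rangle$ denote the distance to the nearest integer. For $v>1/\min_ap_a$, set
$$J(v)=\sup_{\substack{q\in\mathbb Z^M\setminus\{0\}\\ \beta[q]\le1/v}}\frac{\min\{1/v,\ \beta[q]+\langle\nu[q]\rangle\}}{\nu[q]^2},\qquad \Phi(v)=\frac{J(v)}{v^2}.\tag{1}$$
The function $J$ is nonincreasing. Our main result (Theorems 1 and 2) is that for every memoryless source, every $A>0$ and all sufficiently large $w$,
$$\Phi(w\ln^3w)-w^{-A}\ \le\ \rho(w)\ \le\ \Phi(w/\ln^9w)+w^{-A}.\tag{2}$$
Theorem 3 evaluates these bounds. In particular, $\rho(w)\le w^{-3+o(1)}$ for every memoryless source, and $\rho(w)=w^{-(M+2)+o(1)}$ for Lebesgue-almost every $p$.

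The form of $\Phi$ can be explained informally. A window decoder cannot keep exact account of the difference between the bits it consumes and the self-information it emits. This difference performs a random walk, whose least possible variance per bit is about $J(w)$. An encoder that keeps exponentially many candidate strings can absorb a difference of order $w$. It therefore has to pay only once in about $w^2/J(w)$ bits.

In the literature, synchronization by a forbidden word goes back to Gilbert [2] and was analyzed by Guibas and Odlyzko [3]. Sliding-block decoders are standard in constrained coding [5], and arise in lossy trellis source coding [6]–[8]. Those decoders emit letters at a fixed rate. Arithmetic properties of $\alpha$ are known to govern the redundancy of block codes [9] and variable-to-variable codes [10], [11]. Sequential codes achieve redundancy exponentially small in the delay [12]. The decoders in [9]–[12], however, keep a parsing state from the start of the stream. We know of no earlier lower bound on $\rho(w)$, and of no earlier general upper bound better than that of Example 1.

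Several ingredients of our proofs have earlier sources. The grouping of short words with a long one is an instance of Scholtz's construction [4], and random trellises come from [6]. The factor $w^{-2}$ is analogous to the Brunet–Derrida correction for branching random walks with a bounded population [14], [15]. Diophantine control of zero-free regions appears in [16]. The lower bound uses the principle that good code bits resemble coin flips [7], [8], and a comparison of input and output information similar to that of Harvey and Peres [13].

The remaining sections are arranged as follows. Section II constructs the decoder. Section III gives the encoding algorithm and the upper bound. Section IV proves the lower bound, Section V evaluates both bounds, and Section VI concludes. Three lemmas are proved in the appendices.

## II. CONSTRUCTION OF WINDOW-DECODABLE CODES

Throughout, $\lambda=\ln w$ and $w$ is large. Positive constants $c,C$ may change from line to line and depend only on $p$ and $A$. A quantity is *negligible* if it is smaller than every fixed power of $1/w$ for large $w$. We use standard probability inequalities by name; see [19].

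Two elementary facts will be needed. First, suppose that $v$ is large, $q\in\mathbb Z^M\setminus\{0\}$ and $\beta[q]\le1/v$. Then $q_a=\nu[q]\alpha_a+O(v^{-1/2})$, and some $|q_a|\ge1$. Hence
$$|\nu[q]|\ge c,\qquad \tfrac12\le \frac{q_a}{\nu[q]\alpha_a}\le2,\qquad J(v)\le \frac Cv.\tag{3}$$

Second, $\sqrt{\beta[q]}$ and $\max_a|q_a-q_M\alpha_a/\alpha_M|$ are seminorms with the same kernel $\mathbb R\alpha$, so they are equivalent. Dirichlet's theorem on simultaneous approximation [20] therefore gives, for each large $v$, a nonzero integer vector $q$ with
$$\beta[q]\le1/v,\qquad |\nu[q]|\le Cv^{(M-1)/2}.\tag{4}$$

For the construction, let $D$ be the power of two with $w/(2\lambda^2)<D\le w/\lambda^2$, and put
$$L=1+\log_2D,\qquad v=\frac w{\lambda^4},\qquad t_0=\Big\lfloor\frac D{4\alpha_{\max}}\Big\rfloor,\qquad B=\Big\lfloor\frac{\alpha_{\min}t_0}4\Big\rfloor,$$
$$\eta=e^{-\lambda^{3/2}},\qquad \gamma=\min\{\tfrac12,\ vJ(v)+w^{-A}\}.$$
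Note that $cD\le B\le D/16$ and that $\eta$ is negligible.

### A. Frames

Take the UW $\boldsymbol k=0^{L-1}1$, whose occurrences cannot overlap. Let $\mathcal W$ be the set of words that end in $\boldsymbol k$ and contain no other occurrence of it. These are the UDOOC codewords with the UW appended.

A word of $\mathcal W$ is *long* if it has at least $D$ bits, and *short* otherwise. A *frame* consists of zero or more short words followed by one long word. Let $f_n$ be $2^{-n}$ times the number of frames of length $n$.

**Proposition 1.** The numbers $f_n$ form a probability distribution on $n\ge D$. They satisfy $f_{n+1}\ge f_n/2$ and $\sum_{n>w/4}f_n\le e^{-c\lambda^2}$.

*Proof:* Parse a sequence of fair bits into words of $\mathcal W$. These words are i.i.d., and each is short with probability at most $D2^{-L}=1/2$. By the Bonferroni inequality, $D$ fair bits contain $\boldsymbol k$ with probability at least $(D-L+1)/(2D)-1/8\ge1/4$.

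If the first frame is longer than $2jD$, then either the first $j$ words are all short, or one of them is longer than $jD$. This has probability at most $2^{-j}+j(3/4)^j$. Since $f$ is the law of the length of the first frame, both $\sum_n f_n=1$ and the tail bound follow.

Finally, inserting a $1$ before the long word maps frames of length $n$ injectively to frames of length $n+1$. ∎

Call a position in a bit-stream a *boundary* if $\boldsymbol k$ ends there and at none of the preceding $D-1$ positions. This can be tested from the last $D+L$ bits. In a concatenation of frames, the boundaries are exactly the frame ends.

### B. Parsing of the Source

Among the nonzero integer vectors with $\beta[q]\le1/v$, choose $q$ with $|\nu[q]|$ minimal and $\nu[q]>0$. In this section and the next, $\nu,\theta,\beta$ refer to this $q$. By (3) and (4), the $q_a$ are positive integers of size $w^{O(1)}$. Since $vJ(v)\le C\gamma$, definition (1) gives
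$$\frac{\beta w+\min\{1,w\langle\nu\rangle\}}{\nu^2}\le2wJ(v)\le C\lambda^4\gamma.\tag{5}$$

The minimality of $q$ has the following consequence, proved in Appendix A.

**Lemma 1.** Let $U(j)$ be the probability that $q(X_1^t)=j$ for some $t\ge0$. Then
$$\Big|U(j)-\frac1{\nu H}\Big|\le Cv\,e^{-cj/(\nu v)}\qquad(j\ge0).$$

Each source phrase will carry an *instruction* $(n,s,\tau)$. Here $s\in\{0,1\}$, the phrase may be sent in a frame of length $n+d$ for any integer $0\le d\le s$, and $\tau$ is an integer target. The *ideal law* of an instruction is
$$\Pr(n,1)=\gamma f_n,\qquad \Pr(n,0)=f_n-\tfrac\gamma2(f_n+f_{n-1}),$$
where $\tau$ is obtained by rounding $\nu(n+s/2)$ up or down at random, without bias. These probabilities are nonnegative by Proposition 1. If $d$ is uniform on $\{0,\ldots,s\}$, then $n+d$ has law $f$.

Every word of $\mathcal U^{t_0}$ has probability at most $e^{-cD}$, and at most $w$ possible instructions have $n\le w/4$. We can therefore assign one of these instructions to each word of $\mathcal U^{t_0}$ so that the resulting law is within $e^{-c\lambda^2}$ of the ideal law in total variation. Fix such an assignment.

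The parser keeps a *phase* $\varphi\in\{0,\ldots,q_{\max}-1\}$. It reads $t_0$ letters and obtains their instruction. It continues until the word $x$ read so far first satisfies $\varphi+q(x)\ge\tau$. Then $x$ is the next *phrase*, and the new phase is
$$\varphi'=\varphi+q(x)-\tau.\tag{6}$$
By (3), the distance $\tau'$ left to the target after the first $t_0$ letters is at least $\nu D/3$. A phrase has between $t_0$ and $Cn$ letters.

The *class* $\kappa$ of a phrase consists of its initial phase, its instruction and its letter counts. There are $w^{O(1)}$ classes. A class determines $\varphi'$ and the common self-information $\alpha(\kappa)$ of its phrases. Let $\mathcal X_\kappa$ be its set of phrases. Given the initial phase, the class has probability $P(\kappa)=|\mathcal X_\kappa|2^{-\alpha(\kappa)}$. Given the class, the phrase is uniform on $\mathcal X_\kappa$.

Define a probability distribution on phases by $\pi_j=(\nu H)^{-1}\sum_{a:q_a>j}p_a$.

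**Proposition 2.** For all $\varphi,\varphi'$ and $n'$,
$$\sum_{(\kappa,d)}\frac{P(\kappa)}{1+s}\le f_{n'}\pi_{\varphi'}+e^{-c\lambda^2}.$$
The sum is over classes $\kappa$ leading from $\varphi$ to $\varphi'$ and integers $0\le d\le s$ with $n+d=n'$, where $(n,s,\tau)$ is the instruction of $\kappa$.

*Proof:* Given the first $t_0$ letters, the new phase equals $j$ with probability
$$\sum_{a:q_a>j}p_a\,U(\tau'+j-q_a).$$
Every argument of $U$ is at least $\nu D/4$, and $D/v\ge\lambda^2/2$. By Lemma 1 this probability is $\pi_j+O(e^{-c\lambda^2})$. The claim follows because $n+d$ has law $f$ for an ideal instruction. ∎

### C. The Decoding Table

Some length at most $w/4$ has $f_n\ge1/w$, and hence at least $2^D/w$ frames. Reserve $2^B$ of them as *null frames* and $M$ others as *letter frames*, one for each letter. Give all reserved frames the label $0$.

Label every other frame of length at most $w/3$ with a phase, in proportions $\pi$ up to rounding. Assign weight $2^{-n'}$ to a frame of length $n'$. The unreserved frames of length $n'$ and label $j$ then have total weight at least $f_{n'}\pi_j-e^{-cD}$.

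Call a class *regular* if $P(\kappa)\ge\eta$. For each regular $\kappa$ and each $0\le d\le s$, choose a set $\mathcal Y_{\kappa,d}$ of unreserved frames of length $n+d$ and label $\varphi'$, with
$$|\mathcal Y_{\kappa,d}|=\Big\lfloor2^{n+d}\Big(\frac{P(\kappa)}{1+s}-\eta^2\Big)\Big\rfloor .$$
Since $\eta^2$ exceeds the sum of the errors in Proposition 2 and in the labeling, the sets belonging to any one initial phase can be chosen pairwise disjoint. They satisfy
$$\frac{|\mathcal Y_{\kappa,d}|}{|\mathcal X_\kappa|}\ge(1-3\eta)\frac{2^{n+d-\alpha(\kappa)}}{1+s},\qquad |\mathcal X_\kappa|,\ |\mathcal Y_{\kappa,d}|\ge2^{3B}.\tag{7}$$

The decoding table assigns a source word $G(y',y)$ to each pair of frames of length at most $w/3$:

1. If $y$ is a letter frame, then $G(y',y)$ is its letter.
2. If $y\in\mathcal Y_{\kappa,d}$ and the initial phase of $\kappa$ is the label of $y'$, then $G(y',y)$ is an element of $\mathcal X_\kappa$, chosen in Lemma 2.
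3. Otherwise $G(y',y)$ is empty.

Let $S$ be a set of frames whose label is the initial phase of $\kappa$. For $x\in\mathcal X_\kappa$, put
$$\Gamma_{\kappa,d}(S,x)=\{y\in\mathcal Y_{\kappa,d}:G(y',y)=x\text{ for some }y'\in S\}.$$

**Lemma 2.** The table can be chosen so that the following holds. For every regular $\kappa$, every $d$ and every such $S$ with $|S|\le2^{2B}$, all but a fraction $\eta$ of the phrases $x\in\mathcal X_\kappa$ satisfy
$$|\Gamma_{\kappa,d}(S,x)|\ge(1-\eta)\frac{|S|\,|\mathcal Y_{\kappa,d}|}{|\mathcal X_\kappa|}-2^{B/4}.\tag{8}$$

The proof is in Appendix B.

The decoder $\psi$ now works as follows. Suppose that its window ends at a boundary, and that the last three boundaries it detects delimit frames $y',y$ of length at most $w/3$ each. Then it outputs $G(y',y)$. Otherwise it outputs nothing.

Call a string *admissible* if it is a concatenation $y_1y_2\cdots$ of frames of length at most $w/3$ and begins with $w$ null frames. Since $D+L\le w/3$, an admissible string decodes to $G(y_1,y_2)G(y_2,y_3)\cdots$.

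## III. ENCODING ALGORITHM AND UPPER BOUND

### A. The Encoding Algorithm

The encoder works in *epochs* of
$$N=\big\lceil w^2/(\gamma\lambda^{12})\big\rceil=w^{O(1)}$$
phrases. Between epochs it keeps a *pool* of $2^B$ admissible strings of equal length. Each string decodes to the letters read so far. Their last frames are distinct and are labeled with the current phase.

Initially the phase is $0$. The initial pool is obtained by appending each possible null frame to a fixed string of $w$ null frames.

**Algorithm 1 (one epoch).** Let $\varphi_0$ be the current phase. Let $S_0(0)$ be the set of last frames in the pool, and put $S_0(K)=\emptyset$ for $K\ne0$.

1. Parse phrases $x_1,\ldots,x_N$, with classes $\kappa_j$, instructions $(n_j,s_j,\tau_j)$ and final phases $\varphi_j$. For integers $K$, put
$$Y_j(K)=K+\sum_{i\le j}\big(n_i-\alpha(x_i)\big).$$
2. For $j=1,\ldots,N$, if $\kappa_j$ is regular and $|Y_j(K)|\le B/2$, set
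$$S_j(K)=\bigcup_{d=0}^{s_j}\Gamma_{\kappa_j,d}\big(S_{j-1}(K-d),x_j\big).$$
If this set has more than $2^{2B}$ elements, reduce it to that size by a fixed rule. In all other cases set $S_j(K)=\emptyset$. Obtain a string for each retained frame by appending it to the string of one of its predecessors.
3. Let $K^*$ be the integer with $\lambda^7\le Y_N(K^*)<\lambda^7+1$. If $|S_N(K^*)|\ge2^B$, take the strings of $2^B$ of its frames as the new pool.
4. Otherwise the epoch *fails*. Take one string of the old pool and append the letter frames spelling $x_1\cdots x_N$. Form the new pool by appending each possible null frame to this string, and reset the phase to $0$.

A final incomplete epoch is sent in letter frames. The strings associated with $S_j(K)$ have grown during the epoch by exactly $\alpha(x_1\cdots x_j)+Y_j(K)$ bits. A successful epoch therefore costs at most $\lambda^7+1$ bits more than its self-information.

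### B. Upper Bound on the Redundancy

**Proposition 3.** The probability that an epoch fails is negligible, uniformly in its initial pool and phase.

*Proof:* Put $V=N\gamma$, which is of order $w^2/\lambda^{12}$, and define
$$V_j=\sum_{i\le j}s_i,\qquad E_j=\sum_{i\le j}\Big(n_i+\frac{s_i}2-\alpha(x_i)\Big),\qquad \delta_i=\nu\Big(n_i+\frac{s_i}2\Big)-\tau_i .$$

We first bound $E_j$. From $q=\nu\alpha+\theta$ and (6),
$$\nu E_j=\sum_{i\le j}\delta_i+\theta(x_1\cdots x_j)+\varphi_0-\varphi_j.\tag{9}$$
The instructions are i.i.d. and can be coupled with ideal ones except with negligible probability. For an ideal instruction, $\delta_i$ has mean zero, $|\delta_i|\le1$, and conditional variance at most $\langle\nu(n_i+s_i/2)\rangle$. Hence $\mathbb E\delta_i^2\le\min\{1,w\langle\nu\rangle\}+2\gamma$.

The term $\theta(x_1\cdots x_j)$ is one of the first $CNw$ partial sums of an i.i.d. centered sequence bounded by $C\sqrt\beta$. Also $|\varphi_0-\varphi_j|\le C\nu$. Apply the inequalities of Bernstein and Hoeffding, with (5) and a union bound over the partial sums. Except with negligible probability,
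$$\max_{j\le N}|E_j|\le C\lambda^3\sqrt V,\qquad V/2\le V_N\le2V.\tag{10}$$

Given the earlier phrases and $\kappa_j$, the sets $S_{j-1}(K)$ are fixed and $x_j$ is uniform on $\mathcal X_{\kappa_j}$. There are $w^{O(1)}$ classes and $w^{O(1)}$ uses of $\Gamma$ in an epoch. So, except with negligible probability, all classes in the epoch are regular and (8) holds at every use. Fix phrases with these properties and (10). We show that the epoch succeeds.

Let $d_1,\ldots,d_N$ be independent, with $d_i$ uniform on $\{0,\ldots,s_i\}$. Put $K_j=d_1+\cdots+d_j$ and
$$m_j(K)=\Pr\big(K_j=K\text{ and }|Y_i(K_i)|\le B/2\text{ for all }i\le j\big).$$
Since $Y_j(K)=E_j+K-V_j/2$, we have $|K^*-V_N/2|\le C\lambda^3\sqrt V$. The entropy bound on binomial coefficients gives
$$\Pr(K_N=K^*)\ge\frac{2^{-4(K^*-V_N/2)^2/V_N}}{V_N+1}\ge e^{-C\lambda^6}.$$
By (10), $\max_j|E_j|\le B/4$. Hoeffding's inequality then bounds the probability of leaving $[-B/2,B/2]$ by $2Ne^{-cB^2/V}\le e^{-c\lambda^8}$. Consequently
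$$m_N(K^*)\ge e^{-C\lambda^6}.\tag{11}$$

Now put $a_j(K)=|S_j(K)|\,2^{-B-Y_j(K)}$, and suppose that $|Y_j(K)|\le B/2$. If $S_j(K)$ was reduced in size, then $a_j(K)\ge1$. Otherwise, the union in step 2 is disjoint because its parts have different frame lengths, and (7) and (8) give
$$a_j(K)\ge\frac{1-4\eta}{1+s_j}\sum_{d=0}^{s_j}a_{j-1}(K-d)-2^{1-B/4}.$$
For all other $K$ we have $a_j(K)=m_j(K)=0$. Since $a_0=m_0$, induction yields
$$a_j(K)\ge(1-4\eta)^jm_j(K)-j\,2^{1-B/4}.$$
Together with (11), this gives $|S_N(K^*)|\ge2^{B+\lambda^7}e^{-C\lambda^6}\ge2^B$. ∎

**Theorem 1.** For every memoryless source, every $A>0$ and all sufficiently large $w$,
$$\rho(w)\le\Phi(w/\ln^9w)+w^{-A}.$$
The bound is attained by a decoder for which one bit substitution, insertion or deletion, in any input, only replaces one segment of $O(w)$ output letters by another.

*Proof:* At most $t/(Nt_0)$ epochs are completed within $t$ letters. A failed epoch costs $w^{O(1)}$ bits, so by Proposition 3 failures contribute $o(1)$ expected bits per epoch. The initial pool and the incomplete epoch cost an amount bounded independently of $t$. Thus
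$$R(\psi)-H\le\frac{\lambda^7+2}{Nt_0}\le\frac{C\lambda^{21}\gamma}{w^3}\le\frac{C\lambda^{17}J(w/\lambda^4)}{w^2}+w^{-A}.$$
Since $J$ is nonincreasing, the first term is at most $\lambda^{18}J(w/\lambda^9)/w^2=\Phi(w/\lambda^9)$.

One error alters at most $w$ consecutive windows. The frames decoded by these windows are disjoint and have total length at most $4w/3$. A frame $y$ yields at most $C|y|$ letters, which proves the second claim. ∎

## IV. LOWER BOUND ON THE REDUNDANCY

In this section $\psi$ is an arbitrary decoder with window $w$ and finite rate $R$. The parameters of the construction are no longer used.

### A. Statistics of the Code Bits

**Proposition 4.** For every $T\ge w$ there is a distribution $\mu$ on $\{0,1\}^T$ with the following properties.

1. Its divergence from the uniform distribution is at most $T(1-H/R)$ bits. In particular, $R\ge H$.
2. $\mathbb E_\mu\,\alpha(\psi(b))=(T-w+1)H/R$.
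3. For every set $\mathcal E$ of nonempty source words,
$$\mu\big(\psi(b)\in\mathcal E\big)\le\frac TR\Pr\big(X_1X_2\cdots\text{ has a prefix in }\mathcal E\big).$$

*Proof:* Encode $X_1^t$ by a shortest codeword, of length $\ell$. Each window emits boundedly many letters, so $R>0$, and $\ell\ge T$ for large $t$. Let $\mu_t(b)$ be the expected number of occurrences of $b$ in the codeword, divided by $\mathbb E(\ell-T+1)$. Pass to a subsequence on which $\mathbb E\ell/t\to R$ and $\mu_t\to\mu$.

For each of the $T$ possible offsets, the codeword is determined by $\ell$, its consecutive $T$-blocks at that offset, and fewer than $2T$ other bits. Apply Gibbs' inequality with the law $\mu_t$ on each block, and average over the offsets. Writing $\mathrm H(\cdot)$ for entropy, we obtain
$$tH\le\mathrm H(\ell)+2T+\frac{\mathbb E\ell}T\,\mathrm H(\mu_t).$$
Since $\mathrm H(\ell)=O(\log t)$, it follows that $\mathrm H(\mu)\ge TH/R$. This is the first claim.

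All but at most $2T$ of the decoder's windows lie in exactly $T-w+1$ blocks of length $T$. The total self-information emitted has mean $tH$. This gives the second claim.

Finally, a $T$-block whose output begins at source position $j$ contains the window that emits $X_j$. There are at most $T$ such blocks, and their outputs are prefixes of $X_jX_{j+1}\cdots$. Summing over $j$ gives the third claim. ∎

### B. Sums of Local Functions of Fair Bits

**Lemma 3.** Let $(b_i)_{i\in\mathbb Z}$ be fair bits, and let $a_i=a(b_{i-W+1}^i)$ be real-valued with mean $m_a$. Suppose that $|a_1+\cdots+a_j|\le\Lambda$ for $1\le j\le W$. Then
$$a_1+\cdots+a_n=nm_a+Z_n+u_0-u_n,\tag{12}$$
where $|u_n|\le2\Lambda$ and $Z_n$ is a centered martingale, linear in $a$, with $\mathbb EZ_n^2=n\sigma_a^2$. There are absolute constants $\varepsilon_0,C_0>0$ for which the following hold.

1. If $\Lambda'\ge\Lambda$ and $\Pr(|a_1+\cdots+a_n-y|\le\Lambda')\ge1-\varepsilon_0$, then $\sqrt n\,\sigma_a\le C_0\Lambda'$ and $|nm_a-y|\le C_0\Lambda'$.
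2. Let $\Delta_a$ be the change in $a_1+\cdots+a_{2W}$ when $b_1,\ldots,b_W$ are resampled. Then $2W\sigma_a^2\le\mathbb E\Delta_a^2\le8W\sigma_a^2$.
3. If $a$ is integer-valued, then $\min\{1/(8W),\langle m_a\rangle\}\le\pi^2\sigma_a^2$.

The proof is in Appendix C.

### C. The Lower Bound

**Theorem 2.** For every memoryless source, every $A>0$ and all sufficiently large $w$,
$$\rho(w)\ge\Phi(w\ln^3w)-w^{-A}.$$

*Proof:* Put $r=\max\{R-H,w^{-A}\}$. It suffices to show that $r\ge\Phi(w\lambda^3)$. By (3) we may assume that $r\le w^{-3}$.

Fix any nonzero integer vector $q$ with $\beta=\beta[q]\le1/(w\lambda^3)$. Choose its sign so that $\nu=\nu[q]>0$, and write $\theta=\theta[q]$. We will prove, with $C$ independent of $\psi$ and $q$, that
$$\min\{1/w,\ \beta+\langle\nu\rangle\}\le C\lambda^2\nu^2w^2r.\tag{13}$$
Taking the supremum over $q$ gives $J(w\lambda^3)\le C\lambda^2w^2r$, which is enough.

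*Step 1: Typical inputs.* Let $\varepsilon=\frac13\min\{\varepsilon_0,\frac14\}$ and $T=\lfloor\varepsilon^2H/r\rfloor$. Then $cw^3\le T\le Cw^A$. Call $b\in\{0,1\}^T$ *typical* if:

- (i) $|\alpha(\psi(b))-T|\le2w/\varepsilon$;
- (ii) any $w$ consecutive windows of $b$ emit self-information at most $3w$;
- (iii) every subword $x$ of $\psi(b)$ satisfies $|\theta(x)|\le\lambda\sqrt{\beta\alpha(x)}$;
- (iv) every subword $x$ of $\psi(b)$ with $\alpha(x)\ge w^2/2$ has a subword $x'$ with $|\theta(x')|\ge c_1w\sqrt\beta/\lambda$.

Here $c_1>0$ is a sufficiently small constant.

Take $\mu$ from Proposition 4. The outputs of $T$-bit strings with self-information above $T+y$ have total source probability at most $2^{-y}$. Hence $\mu(\alpha(\psi(b))>T+y)\le(T/R)2^{-y}$, and the positive part of $\alpha(\psi(b))-T$ has mean $O(\lambda)$. Also $\mathbb E_\mu[T-\alpha(\psi(b))]\le w+1$. Thus $\mathbb E_\mu|\alpha(\psi(b))-T|\le2w$, and (i) fails with $\mu$-probability at most $\varepsilon$.

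When (i) holds, the output has at most $CT$ letters. We claim that $CT$ source letters contain a subword witnessing a violation of (ii), (iii) or (iv) with negligible probability.

For (ii), the outputs of $(2w-1)$-bit strings with self-information above $3w$ have total probability at most $2^{-w}$. Conditions (iii) and (iv) are trivial if $\beta=0$. Otherwise, (iii) follows from Hoeffding's inequality, because $|\theta_a|\le C\sqrt\beta$. For (iv), the word $x$ begins with $\lfloor\lambda^2\rfloor$ disjoint pieces of a fixed length $t_1\ge cw^2/\lambda^2$. By the Paley–Zygmund inequality, each piece independently has $\theta^2\ge\beta t_1/4$ with probability at least $c$. A union bound over positions proves the claim.

By the third part of Proposition 4, $b$ is typical with $\mu$-probability at least $1-2\varepsilon$. By the first part and Pinsker's inequality, $\mu$ is within $\varepsilon$ of uniform in total variation. Hence $T$ fair bits are typical with probability at least $1-3\varepsilon$.

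*Step 2: Truncation.* Feed a two-sided sequence of fair bits to $\psi$, and put $z_i=\psi(b_{i-w+1}^i)$. Call a source word *tame* if its self-information is at most $3w$ and each of its subwords $x$ satisfies $|\theta(x)|\le\lambda\sqrt{3\beta w}$. Call time $i$ *bad* if $z_{i-w+1}\cdots z_i$ is not tame.

Let $z_i'$ be empty if some time in $(i-w,i]$ is bad, and let $z_i'=z_i$ otherwise. Then $z_i'$ is a fixed function of the last $W=3w$ bits. Define
$$f_i=\alpha(z_i'),\qquad h_i=\theta(z_i'),\qquad g_i=q(z_i')=\nu f_i+h_i.$$

The erased times form runs of length at least $w$. Among any $w$ consecutive times, those not erased therefore form an interval, whose last element is not bad. Their output is thus a subword of a tame word. Consequently, on every input, a sum of $O(w)$ consecutive $f_i$ is $O(w)$, and a sum of $O(w)$ consecutive $h_i$ is
$$O\big(\lambda\sqrt{\beta w}\big)=o(1).\tag{14}$$

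*Step 3: Means and variances.* Put $T'=T-3w$, and suppose that $b_{1-3w}^{T'}$ is typical. By (ii) and (iii), $z_i'=z_i$ for $1\le i\le T'$. The windows of this string that end before time $1$ emit self-information at most $9w$. Hence
$$\Big|\sum_{i=1}^{T'}f_i-T'\Big|\le Cw,\qquad \Big|\sum_{i=1}^{T'}h_i\Big|\le C\lambda\sqrt{\beta T}.$$
The first part of Lemma 3 gives
$$\sigma_f^2\le Cw^2r,\qquad |m_f-1|\le Cwr,\qquad |m_h|\le C\lambda\sqrt{\beta r}.\tag{15}$$

*Step 4: Integrality.* The number $\Delta_g=\nu\Delta_f+\Delta_h$ is an integer, and $|\Delta_h|\le1/2$ by (14). Therefore
$$|\Delta_h|=\langle\nu\Delta_f\rangle\le\nu|\Delta_f|.$$
The second part of Lemma 3 gives $\sigma_h\le2\nu\sigma_f$. By linearity, $\sigma_g\le3\nu\sigma_f$. Put $Q=\nu^2w^2r$. From (15) and the third part of Lemma 3,
$$\sigma_h^2\le CQ,\qquad \min\{1/w,\langle m_g\rangle\}\le CQ.\tag{16}$$

*Step 5: Bounding $\beta$.* Suppose that $\beta>0$, and take $n=w^2\le T'$. By (12), (15) and Chebyshev's inequality, $f_1+\cdots+f_n\ge n/2$ with probability $1-o(1)$. By (iv), with probability at least $1/2$ the word $z_1'\cdots z_n'$ therefore has a subword with $|\theta|\ge c_1w\sqrt\beta/\lambda$.

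Such a subword consists of consecutive whole outputs and at most two partial ones. Apply (12) to $h$, with martingale $Z_j$. On this event,
$$\frac{c_1w\sqrt\beta}\lambda\le2\max_{j\le n}|Z_j|+n|m_h|+C\lambda\sqrt{\beta w}.$$
Since $r\le w^{-3}$, (15) gives $n|m_h|\le C\lambda\sqrt{\beta w}$. The last two terms are thus of smaller order than the left side. Kolmogorov's maximal inequality yields
$$\beta\le C\lambda^2\sigma_h^2\le C\lambda^2Q.\tag{17}$$
This also holds when $\beta=0$.

Finally, $m_g=\nu m_f+m_h$. Using (15), (17) and $\nu\ge c$, we get
$$|m_g-\nu|\le C\nu wr+\beta+C\lambda^2r\le C\lambda^2Q.$$
Together with (16) and (17), this proves (13). ∎

## V. PERFORMANCE OF WINDOW-DECODABLE CODES

Call a source *commensurable* if all ratios $\alpha_a/\alpha_M$ are rational.

**Theorem 3.** Consider a memoryless source with $M\ge2$ letters of positive probability.

1. For every such source, $\rho(w)=O(w^{-3}\ln^{27}w)$.
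2. For Lebesgue-almost every $p$, $\rho(w)=w^{-(M+2)+o(1)}$.
3. If the $\alpha_a$ are integers with greatest common divisor one, then $\rho(w)=O(w^{-A})$ for every $A$. Every other commensurable source, including every uniform source with $M\ge3$, has $\rho(w)=w^{-3+o(1)}$.
4. If the source is not commensurable, then $\rho(w)\ge c\,(w\ln^3w)^{-(M+2)}$ for infinitely many $w$.

*Proof:* 1) This follows from Theorem 1 and (3).

2) Put $\omega_a=\alpha_a/\alpha_M$. The map $p\mapsto(\omega_1,\ldots,\omega_{M-1})$ is a diffeomorphism of the open simplex onto $(0,\infty)^{M-1}$. Its inverse is found by solving $\sum_a2^{-s\omega_a}=1$ for $s>0$.

By the Borel–Cantelli lemma, almost every $p$ therefore has the following property. For each $\delta>0$ there is $c_\delta>0$ such that
$$\max_a\langle j\omega_a\rangle\ge c_\delta\,j^{-(1+\delta)/(M-1)}\qquad(j\ge1).$$
By (3) and the equivalence of seminorms in Section II, every $q$ in (1) then satisfies, for large $v$ and after changing $c_\delta$,
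$$\beta[q]\ge c_\delta|\nu[q]|^{-2(1+\delta)/(M-1)}.\tag{18}$$
Since $\beta[q]\le1/v$, this gives $J(v)\le C_\delta v^{-1-(M-1)/(1+\delta)}$. For the vector in (4), it gives
$$J(v)\ge\beta[q]/\nu[q]^2\ge c_\delta v^{-M-\delta}.$$
Hence $\Phi(v)=v^{-(M+2)+o(1)}$. Now apply (2) with $A=M+3$.

3) Write $\alpha=q^0/\nu_0$, where $q^0$ is a positive integer vector with greatest common divisor one. The seminorm $\sqrt\beta$ has a rational kernel, so its nonzero values on $\mathbb Z^M$ are bounded away from zero. For large $v$, only multiples of $q^0$ occur in (1).

If $\nu_0$ is not an integer, then $J(v)$ is of order $1/v$. If $\nu_0$ is an integer, then $J(v)=0$ for large $v$.

In the latter case consider the identity $\sum_a2^{-q^0_a/\nu_0}=1$. Its terms are positive, and the numbers $2^{j/\nu_0}$, $0\le j<\nu_0$, are linearly independent over $\mathbb Q$. So $\nu_0$ divides every $q_a^0$, which forces $\nu_0=1$. Both claims now follow from (2).

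4) The vectors in (4) have $\beta=\beta[q]>0$ tending to zero, and $\nu[q]^2\le C\beta^{-(M-1)}$. For each sufficiently small such $\beta$, choose $w$ with $1/(2\beta)\le w\lambda^3\le1/\beta$. Then $J(w\lambda^3)\ge c\beta^M$. Apply Theorem 2 with $A=M+3$. ∎

Two remarks are in order.

1. Parts 3 and 4 show that $\rho(w)$ decays faster than every power exactly when the $\alpha_a$ are integers with greatest common divisor one. For example, $(\frac12,\frac14,\frac14)$ and $(\frac14,\frac14,\frac14,\frac14)$ both have Huffman codes of zero redundancy. The first has negligible $\rho(w)$, while the second has the smallest possible exponent, $3$.
2. The results are asymptotic, and the constants depend on the source. The table of Lemma 2 has exponential size, and Algorithm 1 may use $2^{O(w)}$ operations per letter. We make no claim that the construction outperforms the UDOOC at small window lengths.

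## VI. CONCLUSION

For every finite-alphabet memoryless source, we have determined the redundancy of lossless coding with a time-invariant sliding-window decoder, to the precision stated in (2). Its exponent is at least $3$ for every such source and equals $M+2$ for almost every source. Unique-word framing suffices to reach these exponents, provided that each frame is decoded together with its predecessor. It remains open to remove the logarithmic factors, to reach the same exponents with encoding and decoding time polynomial in $w$, and to treat sources with memory.

## APPENDIX A: PROOF OF LEMMA 1

Put $F(z)=\sum_ap_az^{q_a}$. Then $\sum_jU(j)z^j=1/(1-F(z))$ and $F'(1)=\nu H$. The function $1-F$ has no zero in $|z|<1$.

Let $\epsilon>0$ be a small constant. Consider $z=e^\zeta$, where
$$\zeta=u+2\pi\mathrm i\xi,\qquad 0\le u\le\frac\epsilon{\nu v},\qquad|\xi|\le\tfrac12,$$
and suppose that $|1-F(z)|\le\epsilon/v$. By (3), $|F(z)-F(e^{2\pi\mathrm i\xi})|\le C\epsilon/v$. Hence
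$$\sum_ap_a(1-\cos2\pi\xi q_a)\le C\epsilon/v.$$
So some integer vector $q'$ differs from $\xi q$ by at most $C\sqrt{\epsilon/v}$ in each coordinate. The maps $\nu[\cdot]$ and $\theta[\cdot]$ are linear. For small $\epsilon$ and large $v$, it follows that
$$\sqrt{\beta[q']}\le\frac{\frac12+C\sqrt\epsilon}{\sqrt v}\le\frac1{\sqrt v},\qquad|\nu[q']|\le\frac\nu2+\frac C{\sqrt v}<\nu .$$
The minimality of $q$ forces $q'=0$. Then $\zeta q_a=O(v^{-1/2})$ for all $a$, and
$$F(z)-1=\zeta\nu H\,\big(1+O(v^{-1/2})\big).$$

Thus the simple zero $z=1$ is the only zero of $1-F$ in the disc $|z|\le e^{\epsilon/(\nu v)}$. On the boundary of this disc, $|1-F(z)|\ge c/v$. Cauchy's formula on the boundary, with the residue at $z=1$, gives the lemma. ∎

## APPENDIX B: PROOF OF LEMMA 2

Choose the unspecified entries of $G$ independently and uniformly from the corresponding sets $\mathcal X_\kappa$. Fix $\kappa,d,S$, drop the subscripts, and put $z=|S||\mathcal Y|/|\mathcal X|$. We may assume that $z>2^{B/4}$, since otherwise (8) is trivial.

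For each $x$, the variable $|\Gamma(S,x)|$ is binomial, with $|\mathcal Y|$ trials and success probability $1-(1-1/|\mathcal X|)^{|S|}$. Since $|S|/|\mathcal X|\le2^{-B}$, its mean lies between $(1-2^{-B})z$ and $z$. Its variance is at most $z$. Therefore
$$\Psi=\sum_{x\in\mathcal X}\max\{0,\ z-|\Gamma(S,x)|\}$$
satisfies
$$\mathbb E\Psi\le|\mathcal X|z\,(2^{-B}+2^{-B/8})\le\tfrac12\eta^2|\mathcal X|z.$$

The variable $\Psi$ depends on $|S||\mathcal Y|=|\mathcal X|z$ independent entries, and changing one entry changes it by at most one. McDiarmid's inequality gives
$$\Pr\big(\Psi>\eta^2|\mathcal X|z\big)\le\exp\big(-\tfrac12\eta^4|S||\mathcal Y|\big).$$
There are $w^{O(1)}$ pairs $(\kappa,d)$ and at most $2^{wj}$ sets $S$ of size $j$. Also $\eta^4|\mathcal Y|\ge w^2$ by (7). A union bound shows that some table has $\Psi\le\eta^2|\mathcal X|z$ in every case. For this table, at most $\eta|\mathcal X|$ phrases have $|\Gamma(S,x)|<(1-\eta)z$. ∎

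## APPENDIX C: PROOF OF LEMMA 3

We use Gordin's decomposition [17]. Put
$$u_n=\sum_{j=1}^W\mathbb E\big[a_{n+j}-m_a\mid b_i,\ i\le n\big],\qquad e_n=a_n-m_a+u_n-u_{n-1}.$$
Since $W|m_a|\le\Lambda$, we have $|u_n|\le2\Lambda$. Both $u_n$ and $e_n$ are fixed functions of $b_{n-W+1}^n$, and $\mathbb E[e_n\mid b_i,\ i<n]=0$. Thus (12) holds with $Z_n=e_1+\cdots+e_n$ and $\sigma_a^2=\mathbb Ee_1^2$.

1) Split $Z_n$ into sums over consecutive blocks of $W$ times, the last possibly shorter. Each block sum is centered and bounded by $6\Lambda$. The even-numbered block sums are independent, and so are the odd-numbered ones. Hence, with an absolute constant $C$,
$$\mathbb EZ_n^4\le C\big((n\sigma_a^2)^2+\Lambda^2n\sigma_a^2\big).$$

Suppose that $\sqrt n\,\sigma_a>10\Lambda'$, and let $Z_n'$ be an independent copy of $Z_n$. By the Paley–Zygmund inequality, $|Z_n-Z_n'|>10\Lambda'$ with probability at least an absolute constant $c_0>0$. By hypothesis and (12), however, $Z_n$ is within $5\Lambda'$ of $y-nm_a$ with probability at least $1-\varepsilon_0$. This is a contradiction if $\varepsilon_0<\min\{c_0/2,1/4\}$.

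So $\sqrt n\,\sigma_a\le10\Lambda'$. Chebyshev's inequality now gives $|Z_n|\le20\Lambda'$ with probability at least $3/4$. It follows that $|y-nm_a|\le25\Lambda'$.

2) Resampling $b_1^W$ changes neither $u_0$ nor $u_{2W}$. Thus $\Delta_a$ is the difference of two variables distributed as $Z_{2W}$, and $\mathbb E\Delta_a^2\le8W\sigma_a^2$.

In the other direction, apply the Efron–Stein inequality to consecutive blocks of $W$ bits. As $j\to\infty$,
$$\operatorname{Var}(a_1+\cdots+a_{jW})\le\tfrac j2\,\mathbb E\Delta_a^2+O(1).$$
Dividing by $jW$ and using (12) gives $2W\sigma_a^2\le\mathbb E\Delta_a^2$.

3) We exponentiate (12), as in the study of bounded fluctuations in [18]. Its left side is an integer. For $n\ge W$, the variables $u_0$ and $u_n$ are i.i.d. Therefore
$$\mathbb Ee^{2\pi\mathrm iZ_n}=\big|\mathbb Ee^{2\pi\mathrm iu_0}\big|^2\,e^{-2\pi\mathrm inm_a}.$$
Since $Z_n$ is centered, the left side is within $2\pi^2n\sigma_a^2$ of $1$. The distance from $1$ to the ray through $e^{-2\pi\mathrm inm_a}$ is at least $2\langle nm_a\rangle$. Hence
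$$\langle nm_a\rangle\le\pi^2n\sigma_a^2\qquad(n\ge W).$$

If $W\langle m_a\rangle\le1/2$, taking $n=W$ gives $\langle m_a\rangle\le\pi^2\sigma_a^2$.

Otherwise some $n\in[W,2W]$ has $\langle nm_a\rangle\ge1/4$. Indeed, if all these points had representatives modulo one in $(-\frac14,\frac14)$, the representatives would form an arithmetic progression with step of size $\langle m_a\rangle$, forcing $W\langle m_a\rangle<1/2$. Such an $n$ gives $1/(8W)\le\pi^2\sigma_a^2$. ∎
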